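# Partially Trained Beckmann Maps: From Training Time to Inference Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Beckmann map has no time input, so an incompletely trained network can be applied to its own output. We determine what this achieves for networks with fixed, whitened features trained by stochastic stop-gradient updates. For smooth targets on a compact manifold of codimension at least two, training for time $t$ and iterating $n$ times produces, in the limit of high capacity, the mixture of noise and data with noise weight exactly $e^{-nt}$. For multimodal targets, polynomial features of degree $D$ obey this law up to a training time of order $\log D$, uniformly in the ambient dimension $d$. The error is then $D^{-\Theta(n)}$, which is optimal up to the constant in the exponent. In high dimension, reaching error $\varepsilon$ with $n$ evaluations therefore costs $d^{\,\varepsilon^{-\Theta(1/n)}}$ in training. By contrast, a regularized map trained to convergence can gain only a constant factor from iteration.

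## 1 Introduction

Beckmann Transport Models (Lee et al., 2026) generate samples by following a time-independent field until it reaches the data. The endpoint map can be learned directly with a stop-gradient rule, which gives a one-step generator.

Lee et al. prove that the population update vanishes at the true map. They also observe that iterating an unfinished network sharpens its samples, and they leave the explanation open: *when does training in parameter space follow the flow, and how much training can additional evaluations replace?* Sharpening does not answer this question, since an iteration can move every sample onto the data and still give the modes the wrong weights.

We answer it for networks that are linear in their parameters. The starting point is that the normalization of the features selects the clock of the flow. If the features are orthonormal under the noise distribution, training follows the current divided by the noise density. On this clock, the particles that have not yet reached the data remain exactly Gaussian. Each application of the map converts a fixed fraction of the noise into data and leaves the rest as valid input for the next application. The map is also smooth at moderate training times, so a finite network learns it far more accurately than it can learn the discontinuous endpoint map.

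Our **main contributions** are as follows.

- We show that stochastic stop-gradient training with any whitened features follows an explicit stopped flow, up to approximation and sampling errors (Theorem 1).
- We obtain the limiting law of the iterates for all the manifold targets of Lee et al. It depends on training time and the number of evaluations only through their product (Theorem 2).
- For multimodal targets, we show that a finite network obeys this law with superpolynomial accuracy during a logarithmic training window (Theorem 3).
- We prove lower bounds that yield an exponential trade-off between training cost and evaluations (Theorem 4 and Corollary 1). When the modes differ along one hidden direction, the exponent is sharp among all fixed-feature networks that follow the flow.

### 1.1 Related work

**Autonomous maps.** The training rule, the divergence condition and the use of inward orientation near the data come from Lee et al. (2026). Unneberg et al. (2026) scale the method up and prove consistency of their stopped update. *Equilibrium Flow Maps* (2026) studies an infinite-horizon clock. The linear mixture of densities that appears below is the path of Moser (1965) and Dacorogna and Moser (1990).

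**Stop-gradient training.** For time-conditioned flow maps, Shen et al. (2026) prove convergence in function space, Nath et al. (2026) study stability, and *An End-to-End Error Analysis of MeanFlow* treats finite samples. Our subject is the self-composition of a network that has not converged. The energy estimate in Theorem 1 follows the analysis of on-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018). Viewing parameter dynamics as a projected evolution equation is the idea behind Neural Galerkin schemes (Bruna et al., 2024).

**Lower bounds.** It is well known that composition increases expressive power (Telgarsky, 2016). Here an algorithm that never composes the network during training realizes that gain. The Lipschitz obstruction to multimodal generation appears in Salmona et al. (2022). We also use Gaussian rotation arguments (Pisier, 1986; Kane, 2011), hidden-direction targets (Diakonikolas et al., 2017) and dimension bounds for linear models (Kamath et al., 2020).

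## 2 Partially trained maps and their iterates

The base law and its density are denoted by $\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$, and $H^a$ for the corresponding Sobolev spaces. We use the variance-preserving interpolant
$$I_s=\cos(\pi s/2)\,x_0+\sin(\pi s/2)\,x_1,$$
where $x_0\sim\gamma$, $x_1\sim\mu_1$ and $s\sim U[0,1]$ are independent.

**Assumption 1 (Smooth training distribution).** The ratio $f=d\mu_1/d\gamma$ and all its derivatives are bounded. It depends only on the projection $y$ of $x$ onto a $k$-dimensional *hidden subspace*.

The learner does not know this subspace, and $k=d$ is allowed. Every compactly supported law satisfies the assumption after a small Gaussian perturbation. Unless stated otherwise, constants $c,C>0$ depend on $f$ as a function on $\mathbb R^k$, and not on $d$.

### 2.1 Stop-gradient training with whitened features

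Consider the network
$$T^\theta(x)=x+\theta\Phi(x),\qquad \theta\in\mathbb R^{d\times m}.$$
The $m$ features are locally Lipschitz, and they and their gradients grow at most polynomially. They are *whitened*, meaning that $\int\Phi\Phi^\top d\gamma=I_m$. Whitening requires no data.

Starting at $\theta=0$, each update draws a fresh $(s,x_0,x_1)$ and sets
$$\theta\leftarrow\theta+\eta\Big[\big(\dot I_s\cdot\nabla T^\theta(I_s)\big)\Phi(I_s)^\top-\big(T^\theta(x_1)-x_1\big)\Phi(x_1)^\top\Big].\tag{1}$$
This is the update of Algorithm 2 of Lee et al., with boundary weight one. We write $\widehat T$ for the network after $N$ updates and call $t=N\eta$ the *training time*.

The current of the interpolant is $\gamma v$, where
$$v(x)=\int_0^1\mathbb E\,\nabla f\big(\beta x+\sqrt{1-\beta^2}\,Z\big)\,d\beta,\qquad \nabla\cdot(\gamma v)=(1-f)\gamma,\tag{2}$$
and $Z\sim\gamma$ (Appendix A). Let $X_t$ be the flow of $v$. Let $Y_t$ follow this flow from $x_0$ and freeze at rate $f(X_t)$. The probability that it is still moving is
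$$w_t(x_0)=\exp\Big(-\int_0^tf(X_s(x_0))\,ds\Big),$$
and its conditional mean is
$$T_t(x):=\mathbb E[Y_t\mid x_0=x]=x+\int_0^tw_s(x)\,v(X_s(x))\,ds.\tag{3}$$

**Proposition 1 (Mixture law).** Under Assumption 1, $Y_t$ has law $e^{-t}\gamma+(1-e^{-t})\mu_1$.

*Proof.* Liouville's formula and (2) give
$$\gamma(X_s)\det\nabla X_s=e^sw_s\gamma.\tag{4}$$
Hence $(X_s)_\sharp(w_s\gamma)=e^{-s}\gamma$. This is the measure of the moving particles. Those frozen during $ds$ contribute $e^{-s}f\gamma\,ds=e^{-s}\mu_1\,ds$. ∎

Two quantities describe the features. Let $Q\ge1$ be such that the bracket in (1) has mean squared Frobenius norm at most $Q(1+|\theta|_F^2)$ for every $\theta$. Let
$$\alpha(t)=\sup_{s\le t}\ \inf_\theta\|\partial_sT_s-\theta\Phi\|_{H^1}.$$

**Theorem 1 (Training follows the stopped flow).** Under Assumption 1, if $\eta Q\le1/8$, then
$$\|\mathbb E\widehat T-T_t\|\le C\big[(1+t)\alpha(t)+\eta\big],\qquad \mathbb E\|\widehat T-\mathbb E\widehat T\|^2\le C\eta Q.$$

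*Proof sketch.* The mean update is an orthogonal projection of the evolution equation for $T_t$. The divergence condition makes that equation contractive in $L^2(\gamma)$, and projection preserves the contraction. See Appendix A. ∎

### 2.2 The law of the iterates

A *Hermite run* of degree $D$ and duration $t$ uses as features all orthonormal Hermite polynomials of total degree at most $D$. It makes $N\ge t(d+D)^{4D}$ updates with $\eta=t/N$. We write $\widehat T^{\circ n}$ for the $n$-fold composition of the result.

**Theorem 2 (Training time and evaluations multiply).** Let $\mu$ have a smooth positive density on a compact smooth embedded manifold without boundary, of codimension at least two. Train on the law $\mu_1$ of $\sqrt{1-\delta^2}\,z+\delta Z$, where $z\sim\mu$ and $Z\sim\gamma$ are independent.

Fix $t>0$, $n\ge1$ and $\varepsilon>0$. For every sufficiently small $\delta>0$ and all sufficiently large $D$, depending on $\delta$, a Hermite run satisfies
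$$d_{\rm BL}\Big(\widehat T^{\circ n}_{\ \sharp}\gamma,\ \ e^{-nt}\gamma+(1-e^{-nt})\mu\Big)\le\varepsilon$$
with probability at least $1-e^{-D}$. Here $d_{\rm BL}$ is the bounded-Lipschitz distance.

*Proof sketch.* Away from the manifold, freezing is negligible and compositions follow the flow. Near it, the remaining path is short. Thus $T_t^{\circ n}(x_0)$ is close to $Y_{nt}$, and Proposition 1 applies. See Appendix B. ∎

### 2.3 Finite networks in high dimension

To measure what iteration saves, we need to know how long a given network follows $T_t$. We determine this for targets with separated modes.

**Assumption 2 (Separated modes).** On $\mathbb R^k$, the function $f$ is supported in the interiors of $J\ge2$ closed balls $B_i$ of radius $r$. Their centers $c_i$ are at least $10r$ apart, and their target masses $p_i$ are positive. The field $v$ points strictly inward on each $\partial B_i$.

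Fix the centers and weights, and let each mode lie within $r/2$ of its center. For $k\ge2$, the assumption holds whenever $r$ is small enough. For $k=1$, with ordered centers, it holds for small $r$ if
$$\sum_{j<i}p_j<F_0(c_i)<\sum_{j\le i}p_j,$$
where $F_0$ is the Gaussian distribution function. Both claims are proved in Appendix C.

The error of a generated sample $W$ is
$$\mathcal E(W)=\inf_{\text{couplings with }x_1\sim\mu_1}\mathbb P\big(|W-x_1|>3r\big).$$
It counts both samples that miss the modes and mass assigned to the wrong mode. For a map $F$, we write $\mathcal E(F)=\mathcal E(F(x_0))$. The expansion rate of the flow is
$$\Lambda=\limsup_{t\to\infty}\frac1t\log\|\nabla X_t\|_\infty.$$
Under Assumptions 1–2 we have $1\le\Lambda<\infty$, and $\Lambda=1$ when $k=1$ (Appendix C).

**Theorem 3 (Logarithmic training window).** Under Assumptions 1–2, fix $0<\kappa<1/(2\Lambda)$ and $A\ge1$. There is $D_0$, independent of $d$, with the following property. For $D\ge D_0$ and $1\le t\le\kappa\log D$, a Hermite run satisfies, with probability at least $1-e^{-D}$,
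$$c\,e^{-nt}-D^{-A}\ \le\ \mathcal E(\widehat T^{\circ n})\ \le\ e^{-nt}+D^{-A}\qquad\text{for all }1\le n\le D^A.$$

*Proof sketch.* The finest scale of $T_t$ is about $e^{-\Lambda t}$, while degree $D$ resolves scale $D^{-1/2}$. Within the window, the training error is therefore smaller than every power of $D$. Composition amplifies it only polynomially before nearly all samples reach a mode, where they remain. See Appendix C. ∎

Stopping at $t=\kappa\log D$ gives error of order $D^{-\kappa n}$ for each fixed $n$. Th exponent of the scaling law is thus proportional to the number of evaluations.

For other architectures, accuracy in $L^2(\gamma)$ suffices if a little noise is added between evaluations.

**Proposition 2 (Arbitrary networks).** Under Assumptions 1–2, let $t\ge1$, $0<\sigma<1$, and let $F$ be measurable. Set $W_0=x_0$ and $W_{l+1}=\sqrt{1-\sigma^2}F(W_l)+\sigma Z_l$, with independent $Z_l\sim\gamma$. Then
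$$\mathcal E(W_n)\le e^{-nt}+Cn\sigma^{-k-1}\|F-T_t\|+Cn^2e^{-c/\sigma^2}.$$

### 2.4 The trade-off between training and inference

**Theorem 4 (Lower bounds).** Suppose Assumptions 1–2 hold.

(a) If $W$ is a polynomial of degree at most $\Delta\ge1$ in finitely many independent Gaussian variables, then $\mathcal E(W)\ge c/\Delta$.

(b) Fix $0<b<2$. Let $t$ be sufficiently large and let $d\ge e^{4t}$. Choose any $m$ features $\Phi$ in $L^2(\gamma)$, and then rotate the target uniformly at random. If
$$\inf_\theta\|T^\theta-T_t\|\le e^{-t/2}$$
with probability at least $1/2$, then $m\ge d^{\,e^{bt}}$.

Part (a) gives $\mathcal E\ge cD^{-n}$ for every composition of $n$ networks of degree $D$. The networks may differ from step to step, may be trained by any method, and may be separated by Gaussian noise.

The proof of (b) also shows that, for $\kappa>1/2$ and large $D$, no degree-$D$ map is within $D^{-\kappa/2}$ of $T_{\kappa\log D}$. For $k=1$, the window in which training follows the flow to all polynomial orders therefore ends at $t=(\frac12+o(1))\log D$.

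Define the *cost* of a run as its number of updates times its number of parameters. Let $\mathcal C_n(\varepsilon)$ be the least cost at which rule (1) achieves $\mathcal E(\widehat T^{\circ n})\le\varepsilon$ with probability at least $1/2$. The minimum is over Hermite networks of every degree, all step sizes and all durations.

**Corollary 1 (Exponential trade-off).** Under Assumptions 1–2, fix $n$. As $\varepsilon\to0$, uniformly in $d\ge\varepsilon^{-4}$,
$$d^{\,\varepsilon^{-1/n+o(1)}}\ \le\ \mathcal C_n(\varepsilon)\ \le\ d^{\,\varepsilon^{-2\Lambda/n-o(1)}}.$$
Suppose also that $f$ is Gevrey, meaning that $\|\nabla^\ell f\|_\infty\le C^{\ell+1}(\ell!)^a$ for some $a>1$ and all $\ell$. Then, for small $\varepsilon$ and simultaneously for all $n\le\log(1/\varepsilon)$,
$$\mathcal C_n(\varepsilon)\le d^{\,\varepsilon^{-C/n}\log^C(1/\varepsilon)}.$$

One evaluation thus requires a cost exponential in a power of $1/\varepsilon$. For Gevrey targets, logarithmically many evaluations make it quasi-polynomial.

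For $k=1$, the upper bound is $d^{\,\varepsilon^{-2/n-o(1)}}$. Theorem 4(b) matches it for every fixed-feature network that represents $T_t$, to the stated accuracy, at the required time $t=n^{-1}\log(1/\varepsilon)$. The proofs are in Appendix D.

### 2.5 Iterating a converged map

An imperfect map need not enjoy this trade-off. In the following example, the imperfection comes from regularization rather than early stopping.

**Proposition 3 (No gain at a regularized fixed point).** Let $d=1$ and $\mu_1=p_1\delta_{c_1}+p_2\delta_{c_2}$. Suppose $z=F_0^{-1}(p_1)$ lies in $(c_1,c_2)$ and is not the midpoint. Fix $r>0$ with $3r<\min_i|z-c_i|$.

Add $\vartheta\int|T'|^2dx$ to the stop-gradient loss. Among maps with $T'\in L^2(dx)$, the population update has a unique stationary point $T$. For small $\vartheta>0$,
$$\mathcal E(T)\le C\sqrt\vartheta,\qquad \mathcal E(T^{\circ n})\ge c\sqrt\vartheta\quad\text{for every }n.$$

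This map separates the modes at the wrong quantile, and iteration preserves that mistake (Appendix E).

## 3 Concluding remarks

With whitened features, early stopping of the Beckmann update produces a smooth map whose iterates have the correct mode weights to high accuracy. For the networks studied here, each additional evaluation improves the exponent of the error.

The results concern fixed features and the variance-preserving interpolant. The rate $\Lambda$ can be large when $k\ge2$. The cost lower bounds do not apply to networks that learn their features, which may discover the hidden subspace more cheaply.

**Open directions.** For $k=1$, a factor of two separates the attained exponent from the bound for arbitrary polynomial samplers. For $k\ge2$, a different clock might reduce the dependence on $\Lambda$. For deep networks, it would be useful to test whether preconditioning by the Gram matrix of parameter gradients on noise inputs reproduces the law $e^{-nt}$.

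## References

- Bhandari, Russo and Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Bruna, Peherstorfer and Vanden-Eijnden (2024). Neural Galerkin schemes with active learning for high-dimensional evolution equations. *J. Comput. Phys.*
- Dacorogna and Moser (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C*.
- Diakonikolas, Kane and Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- *An End-to-End Error Analysis of MeanFlow for One-Step Generative Modeling*. arXiv:2612.42909.
- *Equilibrium Flow Maps* (2026). arXiv:2612.10110.
- Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kamath, Montasser and Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
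- Kane (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*.
- Lee, Coeurdoux, Chen, Tang, Potaptchik, Du, Albergo and Vanden-Eijnden (2026). Beckmann Transport Models: From Autonomous Flows to One-Step Maps. arXiv:2608.01692.
- Moser (1965). On the volume elements on a manifold. *Trans. AMS*.
- Nath, Stanic, Bose, Gidel and Bertrand (2026). On the Stability and Convergence of Flow Map Training. arXiv:2610.20674.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Salmona, De Bortoli, Delon and Desolneux (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.
- Shen, Goldstein, Wang, Puli and Ranganath (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
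- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- Unneberg, Wang, Lee, Berg, Kozinsky, Du, Albergo and Vanden-Eijnden (2026). Scalable Beckmann Maps Improve One-step Generation. arXiv:2611.28286.

## Appendix A. Proofs for training

Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$, and let $g^{[j]}$ be the Hermite component of degree $j$. The Ornstein–Uhlenbeck semigroup $P_s$ multiplies $g^{[j]}$ by $e^{-js}$. We use the following standard facts (Janson, 1997).

- **(G1)** $\|\nabla^\ell g\|^2=\sum_jj(j-1)\cdots(j-\ell+1)\|g^{[j]}\|^2$.
- **(G2)** A polynomial $g$ of degree at most $D$ satisfies $\|g\|_{L^4(\gamma)}\le3^{D/2}\|g\|$.
- **(G3)** The orthonormal Hermite polynomials $h_\nu$ satisfy, for $0<\beta<1$,
$$\sum_\nu\beta^{|\nu|}h_\nu(x)^2=(1-\beta^2)^{-d/2}e^{\beta|x|^2/(1+\beta)}.$$
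- **(G4)** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $R$. If $\Pi_Dg=0$, then $|\mathbb E g(Z)g(Z')|\le\|R\|_{\rm op}^D\|g\|^2$.

**Proof of (2).** Put $\phi=\pi s/2$. If $(x_0,x_1)$ has law $\gamma\otimes\gamma$, then $I_s$ and $Z=\frac2\pi\dot I_s$ are independent standard Gaussians, and $x_1=\sin\phi\,I_s+\cos\phi\,Z$.

Reweight by $f(x_1)$, integrate by parts in $Z$, and substitute $\beta=\sin\phi$. Under the training distribution this gives, for test fields $H$,
$$\mathbb E[H(I_s)\cdot\dot I_s]=\langle H,v\rangle.\tag{5}$$
For $H=\nabla\psi$, the left side equals $\int\psi(f-1)\,d\gamma$. This proves the divergence condition. ∎

The field $v$ lies in the hidden subspace and depends only on $y$. It is bounded, as are all its derivatives.

**Proof of Theorem 1.**

*Step 1: The evolution equation.* Define $\mathcal AH=fH-v\cdot\nabla H$. Then $\|\mathcal AH\|\le C\|H\|_{H^1}$, and (2) gives
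$$\langle\mathcal AH,H\rangle=\tfrac12\int(1+f)|H|^2d\gamma\ge\tfrac12\|H\|^2.\tag{6}$$
The semigroup $H\mapsto w_s\,H\circ X_s$ has generator $-\mathcal A$. Hence $V_s=T_s-\mathrm{id}$ and $g_s=\partial_sV_s=w_s\,v\circ X_s$ satisfy
$$g_s=v-\mathcal AV_s,\qquad \partial_sg_s=-\mathcal Ag_s=-w_s(\mathcal Av)\circ X_s.$$
In particular, $\|\partial_sg_s\|_\infty\le C$.

*Step 2: Variance.* Let $\Pi$ be the orthogonal projection onto $\mathcal F=\{\theta\Phi\}$. Whitening gives $\|\theta\Phi\|=|\theta|_F$. By (5), the mean update direction at $V\in\mathcal F$ is $\Pi(v-\mathcal AV)$.

Jensen's inequality and rescaling of $V$ give $\|\Pi\mathcal AV\|^2\le Q\|V\|^2$. Together with (6), this yields
$$\|(I-\eta\Pi\mathcal A)V\|^2\le(1-7\eta/8)\|V\|^2\le(1-\eta/4)^2\|V\|^2.\tag{7}$$
The mean displacement after $l$ updates obeys
$$\bar V_{l+1}=(I-\eta\Pi\mathcal A)\bar V_l+\eta\Pi v,$$
so $\|\bar V_l\|\le4\|v\|$. The variance $a_l$ obeys
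$$a_{l+1}\le(1-7\eta/8)a_l+\eta^2Q(1+\|\bar V_l\|^2+a_l)\le(1-3\eta/4)a_l+C\eta^2Q.$$
Since $a_0=0$, we obtain $a_l\le C\eta Q$.

*Step 3: Bias.* Let $\tilde g_s$ be the $H^1$-projection of $g_s$ onto $\mathcal F$, and put $\tilde V_s=\int_0^s\tilde g_u\,du$. For $s\le t$ we have $\|\tilde V_s-V_s\|_{H^1}\le t\alpha(t)$. By Step 1, for $s\le t-\eta$,
$$\big\|\eta^{-1}(\tilde V_{s+\eta}-\tilde V_s)-\Pi(v-\mathcal A\tilde V_s)\big\|\le C[(1+t)\alpha(t)+\eta].$$
Subtract the recursion for $\bar V_l$ and sum the resulting geometric series using (7). This bounds $\|\bar V_N-\tilde V_t\|$, and hence $\|\bar V_N-V_t\|$, as claimed. ∎

**Lemma A.1 (Regularity).** Put $G_\ell(t)=\sup_{s\le t}\|\nabla^\ell g_s\|_\infty$. For every $\Lambda'>\max(\Lambda,0)$,
$$G_\ell(t)\le C_{\ell,\Lambda'}e^{\ell\Lambda't}.$$
If $f$ is Gevrey of order $a$, then $G_\ell(t)\le(Ce^{Ct}\ell^a)^\ell$ for $\ell\ge1$.

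*Proof.* By definition, $\|\nabla X_s\|_\infty\le Ce^{\Lambda's}$. For $\ell\ge2$, the tensor $\nabla^\ell X_s$ solves the linearized flow equation with zero initial value. Its forcing consists of bounded coefficients times products of lower derivatives of total order $\ell$. Induction and Duhamel's formula give
$$\|\nabla^\ell X_s\|_\infty\le C_\ell\int_0^se^{\Lambda'(s-u)}e^{\ell\Lambda'u}du\le C_\ell'e^{\ell\Lambda's}.$$
The chain rule and $w_s\le1$ prove the first claim.

For the second, (2) gives a constant $K\ge1$ such that all order-$j$ partial derivatives of $v$ and $f$ are bounded by $K^{j+1}(j!)^a$. Write the largest supremum norm of an order-$\ell$ partial derivative of $g_s$ as $(2K)^\ell(\ell!)^ab_\ell(s)$.

Differentiate $\partial_sg=v\cdot\nabla g-fg$ and integrate along characteristics, using $f\ge0$. For $1\le j\le\ell$,
$$\binom\ell j\Big(\frac{j!\,(\ell-j+1)!}{\ell!}\Big)^a\le\ell.$$
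So, after normalization, the Leibniz terms with $j$ derivatives on a coefficient contribute at most $C\ell2^{-j}\max_{i\le\ell}b_i$. Consequently,
$$b_\ell(s)\le C+C\ell\int_0^s\max_{i\le\ell}b_i(u)\,du.$$
Gronwall's inequality gives $b_\ell(s)\le Ce^{C\ell s}$, which proves the claim. ∎

**Lemma A.2 (Pointwise accuracy).** For $D$ larger than a constant and $k\le\ell\le D/2$, put
$$\Xi=(1+t)D^k(2/D)^{\ell/2}G_\ell(t)+e^{-D}.$$
With probability at least $1-e^{-D}$, a Hermite run satisfies
$$|\widehat T(x)-T_t(x)|\le Ce^{|y|^2/2}\,\Xi\qquad\text{whenever }|x|^2\le2(d+D).\tag{8}$$

*Proof.* We first bound the fluctuation. The law of $(x_0,x_1)$ is at most $\|f\|_\infty\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$, the vectors $I_s$ and $\dot I_s$ are independent.

By Cauchy–Schwarz, (G1) and (G2), the second moment of the update at $V=\theta\Phi$ is at most
$$C\int|\Phi|^2\big(d+|\nabla V|_F^2+|V|^2\big)d\gamma\le Cm\big(d+9^D(D+1)\|V\|^2\big).$$
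Since $m\le(d+D)^D$, we can take $Q=C9^D(d+D)^{D+1}$.

Applying (G3) with $\beta=1/(d+D)$ gives $|\Phi(x)|^2\le e^3(d+D)^D$ on the ball in (8). By Theorem 1, on that ball,
$$\mathbb E\sup|\widehat T-\mathbb E\widehat T|^2\le C9^D(d+D)^{1-2D}\le e^{-3D}$$
for large $D$. Markov's inequality bounds the supremum by $e^{-D}$, except with probability $e^{-D}$.

We next bound the mean. Both $\mathcal A$ and $\Pi_D$ preserve functions of $y$, so $\bar V_N$ depends only on $y$. By (G1),
$$\|g_s-\Pi_Dg_s\|_{H^k}\le C(D/2)^{(k-\ell)/2}G_\ell(t).$$
This bounds $\alpha(t)$ and, after integration, $\|V_t-\Pi_DV_t\|_{H^k}$.

Fact (G1) also gives $\|H\|_{H^k}\le CD^{k/2}\|H\|$ for polynomials of degree at most $D$. Apply this to $H=\bar V_N-\Pi_DV_t$ and use Theorem 1. We obtain $\|\bar V_N-V_t\|_{H^k}\le C\Xi$.

Finally, Sobolev embedding on the unit ball around $y$ in $\mathbb R^k$ gives $|H(y)|\le Ce^{|y|^2/2}\|H\|_{H^k}$ for every $H\in H^k$. This proves (8). ∎

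## Appendix B. Proof for manifold targets

**Lemma B.1 (The field near the data).** Let $d\ge2$, and let $\mu$ be compactly supported. Let $\mu_1$ be its perturbation as in Theorem 2, with $0<\delta\le1/2$. Then
$$v(x)=\int\big[(z-x)\lambda(x,z)+x\,\omega(x,z)\big]\mu(dz).$$
For bounded $x$, uniformly in $\delta$, and with $h=|x-z|+\delta$,
$$\lambda\asymp h^{-d},\qquad 0\le\omega\le Ch^{3/2-d}.$$
The same holds for $\delta=0$ off the support of $\mu$, if $\mu$ satisfies Assumption 1.

*Proof.* Put $u=1-\beta^2$ and $\beta_0=\sqrt{1-\delta^2}$, and define the Mehler kernel
$$K_\beta(x,z)=u^{-d/2}\exp\Big(\frac{|z|^2}2-\frac{|z-\beta x|^2}{2u}\Big).$$
Then $f=\int K_{\beta_0}(\cdot,z)\mu(dz)$. Formula (2) reads $v=\int_0^\infty\nabla P_sf\,ds$, so
$$v(x)=\iint_0^{\beta_0}\frac{z-\beta x}{u}K_\beta(x,z)\,d\beta\,\mu(dz).\tag{9}$$
Take $\lambda=\int_0^{\beta_0}u^{-1}K_\beta\,d\beta$ and $\omega=\int_0^{\beta_0}(1+\beta)^{-1}K_\beta\,d\beta$.

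For bounded $x,z$, we have $K_\beta\asymp u^{-d/2}e^{-|x-z|^2/2u}$. Since $u\ge\delta^2$,
$$K_\beta\le Cu^{-d/2}e^{-h^2/4u}\le C'h^{3/2-d}u^{-3/4}.$$
Integrating these two inequalities gives the upper bounds on $\lambda$ and $\omega$, respectively. For the lower bound, integrate over $h^2\le u\le2h^2$ if $h\le1/2$, and over $u\ge1/2$ otherwise. ∎

**Proof of Theorem 2.** Let $M$ be the manifold, $q\ge2$ its codimension, and $\varrho(x)=\operatorname{dist}(x,M)$. Constants in Steps 1–2 do not depend on $\delta$.

*Step 1: Paths near $M$ are short.* In a fixed small tubular neighborhood, bounded curvature gives
$$(z-x)\cdot\nabla\varrho(x)\le-\varrho(x)+C|z-x|^2\qquad(z\in M).$$
Also, $\int h^{-a}d\mu\asymp(\varrho+\delta)^{d-q-a}$ for $a>d-q$. Apply this with $a=d$, $d-1$ and $d-3/2$. Lemma B.1 then gives
$$v\cdot\nabla\varrho\le-c\varrho(\varrho+\delta)^{-q}+C(\varrho+\delta)^{3/2-q},\qquad |v|\le C(\varrho+\delta)^{1-q}.$$
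Hence there is $r_0>0$ such that $v\cdot\nabla\varrho\le-c|v|<0$ on $\{\delta\le\varrho\le r_0\}$.

On $\{\varrho\le\delta\}$, the formula for $f$ gives $f\ge c\delta^{-q}$, so $|v|\le C\delta f$. Since $\int_0^\infty w_sf(X_s)\,ds\le1$, we conclude that
$$\int_0^\infty w_s(x)|v(X_s(x))|\,ds\le C(\varrho(x)+\delta)\qquad\text{if }\varrho(x)\le r_0.\tag{10}$$

*Step 2: Composition.* Fix a small $a>0$. On $\{\varrho\ge a/2\}$, the kernel formulas show that $f\to0$ uniformly as $\delta\to0$, while $v$ and $\nabla v$ stay bounded. Indeed, $|z-\beta x|\ge a/4$ on this set when $\beta$ is near one.

Let $\tau$ be the first time that $\varrho(X_s(x))\le a$, capped at $nt$. Put $l=\lfloor\tau/t\rfloor$. Below, $o(1)$ refers to $\delta\to0$ at fixed $a$, uniformly in $x$.

By Gronwall's inequality, a trajectory starting within $o(1)$ of the reference trajectory stays within $o(1)$ of it until time $\tau$. It freezes during this period with probability $o(1)$. By induction,
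$$T_t^{\circ l}(x)=X_{lt}(x)+o(1).$$
If $l<n$, put $s=\tau-lt$ and use the identity $V_t=V_s+w_s\,V_{t-s}\circ X_s$. Together with (10), it gives $T_t^{\circ(l+1)}(x)=X_\tau(x)+O(a)+o(1)$.

By (10), each remaining application moves the point by at most $C(\varrho+\delta)$. For $a$ small in terms of $n$, it follows that
$$|T_t^{\circ n}(x)-X_\tau(x)|\le C_na+o(1).$$
The same estimates give $\mathbb E\big[|Y_{nt}-X_\tau(x)|\mid x_0=x\big]\le Ca+o(1)$. Letting $\delta\to0$ and then $a\to0$ proves
$$\mathbb E|T_t^{\circ n}(x_0)-Y_{nt}|\to0.$$
Proposition 1 identifies the limiting law as $e^{-nt}\gamma+(1-e^{-nt})\mu$.

*Step 3: Training.* Fix $\delta$, and apply Lemma A.2 with $k=d$ and $\ell=2d+2$. On its event, $\widehat T\to T_t$ uniformly on bounded sets as $D\to\infty$. Since $T_t$ is Lipschitz, the $n$-fold compositions also converge uniformly on bounded sets. This proves the theorem. ∎

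## Appendix C. Proofs for multimodal targets

**Verification of Assumption 2.** For $k\ge2$, use Lemma B.1 in $\mathbb R^k$ with $\delta=0$. On $\partial B_i$, the outward component of $z-y$ is at most $-r/2$ for every $z$ in mode $i$. The outward component of $v$ is therefore at most
$$-cp_ir^{1-k}+Cr^{3/2-k}+C.$$
The constants depend only on $k$ and the centers, so this is negative for small $r$.

For $k=1$, equation (2) gives $\gamma v=F_0-F_1$, where $F_1$ is the target distribution function. The stated inequalities give the required signs.

**Basins.** We work in the hidden coordinates. Choose slightly smaller concentric balls $B_i'$, of radius $r'<r$, that still contain the support. By continuity, we can require that $v$ has inward radial speed at least $r-r'$ on the closed shells between the two radii.

Let $\tau(y)$ be the entry time into $\bigcup_iB_i'$, and let $i(y)$ be the index of the ball entered. These balls are convex and forward invariant, and freezing occurs only inside them. Formula (3) therefore gives
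$$T_t^{\circ n}(y)=X_{nt}(y)\ \text{ if }nt\le\tau(y),\qquad T_t^{\circ n}(y)\in B'_{i(y)}\ \text{ if }nt\ge\tau(y).\tag{11}$$
It also gives $T_t(B_i)\subset B_i'$ for $t\ge1$. By Proposition 1,
$$\gamma(\tau>s)\le e^{-s},\qquad \gamma(i(y)=i)=p_i,\qquad \gamma(X_s\in S)=e^{-s}\gamma(S)\tag{12}$$
for every Borel set $S$ disjoint from the balls $B_i'$.

Write $2B_i$ and $4B_i$ for the concentric balls of radii $2r$ and $4r$.

**Lemma C.1 (Crossing a gap).** Let $F:\mathbb R^k\to\mathbb R^k$ be $L$-Lipschitz, with $\gamma(F\in2B_i)\ge p_i/2$ for $i=1,2$. Then $\gamma(F\notin\bigcup_i2B_i)\ge c/L$.

*Proof.* Let $h=\min\{1,\operatorname{dist}(F,2B_1)/r\}$. Its gradient is bounded by $L/r$ and vanishes almost everywhere on $\{F\in\bigcup_i2B_i\}$. For independent standard Gaussians $Z,Z'$, the inequality of Pisier (1986) states that
$$\mathbb E|h(Z)-h(Z')|\le\sqrt{\pi/2}\,\mathbb E|\nabla h(Z)|.$$
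The left side is at least $p_1p_2/4$. ∎

**The expansion rate.** Lemma C.1 applied to $X_t$, together with (12), gives $\Lambda\ge1$. Boundedness of $\nabla v$ gives $\Lambda<\infty$.

If $k=1$, then $v$ points toward the support outside its convex hull. Thus $|X_t(y)|\le\max(|y|,C)$. Equation (4) now gives $X_t'\le Ce^t$, so $\Lambda=1$.

**Lemma C.2 (Composition).** There is a constant $A_0$ with the following property for all small $\varepsilon$. If $1\le t\le\log(1/\varepsilon)$ and (8) holds with $\Xi\le\varepsilon^{A_0}$, then
$$ce^{-nt}-3\varepsilon\le\mathcal E(\widehat T^{\circ n})\le e^{-nt}+3\varepsilon\qquad(1\le n\le1/\varepsilon).$$

*Proof.* Put $L=\log(1/\varepsilon)$ and $n_0=\lceil L/t\rceil$, so that $L\le n_0t\le2L$. Write $x_0=(y,y^\perp)$. By Gaussian concentration, with probability at least $1-2\varepsilon$,
$$|y|\le\sqrt k+\sqrt{2L},\qquad |y^\perp|\le\sqrt d+\sqrt{2L}.$$
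We work on this event.

*Step 1: Error per application.* By (2), $y\cdot v=\nabla\cdot v-1+f$ is bounded. Hence $|X_s(y)|^2\le|y|^2+Cs$.

Consider the first $n_0$ ideal iterates and the sets $B_i\times\{y^\perp\}$. By (11), every point within distance one of them has hidden squared norm at most $CL$ and total squared norm at most $2d+CL$.

Since $e^{-D}\le\Xi$, we have $D\ge A_0L$. For large $A_0$, (8) therefore applies at all these points and bounds the error by $\varepsilon^{A_0-C}$.

*Step 2: Accumulated error.* Lemma A.1 gives $\operatorname{Lip}(T_t)\le1+tG_1(t)\le e^{Ct}$. By induction, the actual and ideal iterates differ during the first $n_0$ steps by at most
$$n_0e^{Cn_0t}\varepsilon^{A_0-C}\le\min(r-r',1),$$
provided $A_0$ is large enough.

Once the hidden component is in $B_i$, it remains there up to step $1/\varepsilon$. Indeed, $T_t(B_i)\subset B_i'$, and the orthogonal component moves by at most $\varepsilon^{A_0-C-1}\le\min(r,1)$ in total. So Step 1 continues to apply.

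*Step 3: Coupling.* Draw $y'$ from mode $i(y)$ of the target and set $x_1=(y',y^\perp)$. By (12), the unconditional law of $x_1$ is $\mu_1$. On our event, the output is within $3r$ of $x_1$ whenever $\tau(y)\le\min(n,n_0)t$. This proves the upper bound.

For the lower bound, let $S$ be the set of points farther than $5r$ from every center. If $n\le n_0$ and $X_{nt}(y)\in S$, the output is farther than $3r$ from the support. This has probability at least $e^{-nt}\gamma(S)-2\varepsilon$. For $n>n_0$, the claimed lower bound is nonpositive. ∎

**Proof of Theorem 3.** Choose $\Lambda'>\Lambda$ with $\kappa\Lambda'<1/2$. By Lemma A.1,
$$\Xi\le C_\ell(1+\log D)D^{\,k-\ell(1/2-\kappa\Lambda')}+e^{-D}.$$
Put $\varepsilon=D^{-A}/3$. For a sufficiently large fixed $\ell$ and all large $D$, we have $\Xi\le\varepsilon^{A_0}$. Lemmas A.2 and C.2 give the result. ∎

**Proof of Proposition 2.**

*Step 1: The ideal chain.* First take $F=T_t$. The orthogonal coordinates remain standard Gaussian and independent of the hidden ones, so we work in $\mathbb R^k$. Let $\mathsf P$ be the noise kernel, and let $\mathsf K$ apply $T_t$ and then $\mathsf P$.

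By Proposition 1 and (11), the signed measure $\pi=(T_t)_\sharp\gamma-e^{-t}\gamma$ is carried by $\bigcup_iB_i'$. It has total variation mass at most two, and $\pi(B_i')=(1-e^{-t})p_i$. Since $\gamma\mathsf P=\gamma$, the law after $l$ steps is
$$\rho_l=e^{-lt}\gamma+\sum_{j<l}e^{-(l-1-j)t}\,\pi\mathsf P\mathsf K^j.\tag{13}$$
A noise step from $B_i'$ leaves $B_i$ with probability at most $\zeta=Ce^{-c/\sigma^2}$. Since $T_t(B_i)\subset B_i'$, formula (13) gives
$$\rho_n(B_i)\ge(1-e^{-nt})p_i-4n\zeta.$$
Coupling within each ball bounds the ideal error by $e^{-nt}+Cn\zeta$.

*Step 2: Replacing the map.* For $y\in B_i'$, we have $\mathsf P(y,\cdot)\le C\sigma^{-k}\gamma$. By (13), each $\rho_l$ with $l\le n$ is therefore at most $C\sigma^{-k}\gamma$ plus a measure of mass $4n\zeta$.

At $x$, the transition laws for $F$ and $T_t$ differ in total variation by at most $\min\{1,|F(x)-T_t(x)|/\sigma\}$. Integrate this bound against the ideal laws and sum over the $n$ steps. The two chains differ in total variation by at most
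$$Cn\sigma^{-k-1}\|F-T_t\|+4n^2\zeta.$$
Adding the error from Step 1 proves the claim. ∎

## Appendix D. Proofs of the lower bounds and the trade-off

**Proof of Theorem 4(a).** We may assume $\mathcal E(W)\le\min_ip_i/2$. Write the hidden component of $W$ as $F(Z)$, with $Z$ standard Gaussian. Then
$$\mathbb P(F(Z)\in4B_i)\ge p_i/2,\qquad \mathbb P\Big(F(Z)\notin\bigcup_i4B_i\Big)\le\mathcal E(W).$$
The balls $4B_i$ are at least $2r$ apart. They lie in a ball of some radius $R\ge r$ about the origin.

For an independent copy $Z'$, put $h(\phi)=F(Z\cos\phi+Z'\sin\phi)$. This is a trigonometric polynomial of degree at most $\Delta$. Bernstein's inequality gives $|h'|\le\Delta\max|h|$.

With probability at least $p_1p_2/4$, we have $h(0)\in4B_1$ and $h(\pi/2)\in4B_2$. On this event there are two cases.

- If $\max|h|\le2R$, crossing a gap takes an interval of length at least $r/(R\Delta)$.
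- If $\max|h|>2R$, then $|h|>R$ on an interval of length $1/\Delta$ around a maximum.

In both cases, $h$ spends time at least $r/(R\Delta)$ outside the balls. Each $h(\phi)$ has the law of $F(Z)$, so Fubini's theorem gives
$$2\pi\,\mathcal E(W)\ge\frac{p_1p_2\,r}{4R\Delta}.$$
This proves (a). ∎

**Proof of Theorem 4(b).** Choose $b<b_1<b_2<2$, and put $D=\lceil e^{b_1t}\rceil$ and $s=e^{-b_2t}$.

*Step 1: The flow has high-degree components.* On $\mathbb R^k$, put $h=(I-\Pi_D)V_t$. We claim that $\|h\|>2e^{-t/2}$ for large $t$.

Suppose otherwise. Fix an integer $\ell$ with $\ell(b_2-b_1)>1$, and define
$$F=\mathrm{id}+V_t-(I-P_s)^\ell V_t.$$
Since $\|V_t\|_\infty\le Ct$, splitting into low and high degrees gives
$$\|F-T_t\|\le Ct(sD)^\ell+\|h\|\le3e^{-t/2}.$$
By (11), (12) and Chebyshev's inequality, $F$ sends mass at least $p_i/2$ to each $2B_i$. It sends mass at most $Ce^{-t}$ outside their union. Lemma C.1 therefore gives $\operatorname{Lip}(F)\ge ce^t$.

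However, $F-\mathrm{id}$ is a fixed linear combination of $P_sV_t,\dots,P_{\ell s}V_t$. Gaussian integration by parts gives $\operatorname{Lip}(P_uV_t)\le\|V_t\|_\infty/\sqrt{2u}$. Thus $\operatorname{Lip}(F)\le C_\ell te^{b_2t/2}$, a contradiction for large $t$.

*Step 2: Different subspaces need different features.* Let $E\in\mathbb R^{d\times k}$ be the random orthonormal frame of the hidden subspace, and put $h_E(x)=h(E^\top x)$. Let $\Pi'$ be the orthogonal projection onto the span of the $m$ functions $(I-\Pi_D)\Phi_j$.

On the event in the theorem, $h_E$ is within $\|h\|/2$ of a field whose coordinates belong to that span. Hence
$$\mathbb E\|\Pi'h_E\|^2\ge\tfrac38\|h\|^2.\tag{14}$$
Let $E'$ be an independent frame. For each coordinate $i$, the operator $\mathbb E[h_{E,i}\otimes h_{E,i}]$ has norm at most its Hilbert–Schmidt norm. By (G4), this is
$$\big(\mathbb E\langle h_{E,i},h_{E',i}\rangle^2\big)^{1/2}\le\|h_i\|^2\big(\mathbb E\|E^\top E'\|_{\rm op}^{2D}\big)^{1/2}.$$
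Each entry of $E^\top E'$ is distributed as a coordinate of a uniform unit vector. Its $2D$-th moment is at most $(2D/d)^D$. Bounding the operator norm by the Frobenius norm gives
$$\mathbb E\|E^\top E'\|_{\rm op}^{2D}\le(2k^2D/d)^D.$$
Since $\Pi'$ has rank at most $m$, comparison with (14) yields
$$m\ge\tfrac38\Big(\frac d{2k^2D}\Big)^{D/2}\ge\tfrac38d^{D/4}\ge d^{\,e^{bt}}$$
for large $t$ and $d\ge e^{4t}$. ∎

**Proof of Corollary 1.** By Theorem 4(a), the degree must be at least $D_*=\lceil(c/\varepsilon)^{1/n}\rceil$. For small $\varepsilon$ we have $D_*\le\sqrt d$. The number of parameters is therefore at least
$$\binom{d+D_*}{D_*}\ge d^{D_*/2}.$$
This proves the lower bound.

For the upper bound, take $t=n^{-1}\log(2/\varepsilon)$ and $D=\lceil e^{t/\kappa}\rceil$. Theorem 3 with $A=n$ gives error at most $\varepsilon$. A run with the smallest permitted $N$ costs at most $(d+D)^{6D}$. Let $\kappa$ approach $1/(2\Lambda)$.

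In the Gevrey case, put
$$t=n^{-1}\log(1/\varepsilon)\ge1,\qquad \ell=\lceil\log(1/\varepsilon)\rceil,\qquad D=\lceil(2Ce^{Ct}\ell^a)^4\rceil,$$
with $C\ge1$ from Lemma A.1. For small $\varepsilon$,
$$\Xi\le(1+t)D^{k-\ell/4}+e^{-D}\le\varepsilon^{A_0}.$$
Lemmas A.2 and C.2 give error at most $4\varepsilon$, with $D\le\varepsilon^{-C'/n}\log^{C'}(1/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/4$ and enlarging the constant finishes the proof. ∎

## Appendix E. Proof for the regularized fixed point

**Proof of Proposition 3.** In one dimension the current is $j=F_0-F_1$. Stationarity means that, in distributions,
$$\vartheta T''+jT'=\sum_ip_i\big(T(c_i)-c_i\big)\delta_{c_i}.$$
On each outer half-line, $j$ is integrable. A nonzero solution for $T'$ would then have a nonzero limit at infinity. Since $T'\in L^2(dx)$, the map $T$ is constant on these half-lines.

Between the atoms,
$$T'=a\,e^{-\Psi/\vartheta},\qquad \Psi(x)=\int_z^x(F_0(u)-p_1)\,du.$$
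The jump conditions are
$$T(c_1)-c_1=\frac{\vartheta T'(c_1+)}{p_1},\qquad c_2-T(c_2)=\frac{\vartheta T'(c_2-)}{p_2}.$$
They determine $a>0$ uniquely through
$$c_2-c_1=a\Big[\int_{c_1}^{c_2}e^{-\Psi/\vartheta}dx+\vartheta\sum_ip_i^{-1}e^{-\Psi(c_i)/\vartheta}\Big].$$
Thus $T$ is unique and nondecreasing, with values in $[c_1,c_2]$.

The function $\Psi$ is strictly convex, with minimum zero at $z$ and $\Psi''(z)=\gamma(z)$. Laplace's method gives, locally uniformly in $u$,
$$T\big(z+u\sqrt{\vartheta/\gamma(z)}\big)\longrightarrow c_1+(c_2-c_1)F_0(u).\tag{15}$$
By monotonicity, outside an interval of length $O(\sqrt\vartheta)$ around $z$, every point is sent within $3r$ of the atom on its side of $z$. Since $F_0(z)=p_1$, this proves $\mathcal E(T)\le C\sqrt\vartheta$.

Define $u_*$ by $F_0(u_*)=(z-c_1)/(c_2-c_1)$. It is nonzero because $z$ is not the midpoint. By (15) and the intermediate value theorem, $T$ has a fixed point
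$$z_\vartheta=z+(u_*+o(1))\sqrt{\vartheta/\gamma(z)}.$$
No orbit crosses this point. For every $n$, the mass within $3r$ of $c_1$ is therefore at most $F_0(z_\vartheta)$, and the mass within $3r$ of $c_2$ is at most $1-F_0(z_\vartheta)$. Consequently,
$$\mathcal E(T^{\circ n})\ge|F_0(z_\vartheta)-p_1|\ge c\sqrt\vartheta.$$
This completes the proof. ∎
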